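# Finite Teachability of Erasing Pattern Languages Is Undecidable over Two Letters

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when a string template can be taught by examples. A pattern is *finitely distinguishable* if finitely many labeled strings single out its language among all erasing pattern languages. Bayeh, Gao and Zilles showed that this property is decidable for every alphabet size other than two and three, and left those two cases open. We settle the binary case: the property is undecidable. We also show that the length of the examples needed to teach a finitely distinguishable pattern has no computable bound in terms of the length of the pattern. The proof (a) builds a pattern that every long binary word must match, unless a given counter machine runs forever, and (b) uses negative examples to force every competing pattern to match those words too. The ternary case remains open.

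## 1 Introduction

A pattern is a template such as $x0y0x$, made of constants and variables. Its language consists of the strings obtained by filling in the variables, with equal variables receiving equal strings. Patterns were introduced as a learning problem by Angluin [1], and Shinohara [15] introduced the *erasing* version, in which a variable may receive the empty string. In the teaching model [5, 14], a teacher who knows the target chooses labeled examples that rule out every other concept. For an infinite class, no finite set of examples need suffice. This paper addresses the question: *Can one decide, given a pattern, whether finitely many examples suffice to teach it?*

Bayeh, Gao and Zilles [2] posed this as the finite distinguishability problem. They proved it decidable for all alphabet sizes other than two and three, and gave partial results for those two sizes. With at least four letters, the finitely teachable languages are exactly those defined by containing a fixed subsequence. Over two letters the situation is different. The constants of a pattern can reappear inside the substituted strings, so a long word may be parsed in many ways, and a complicated pattern may generate almost everything.

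Inclusion of pattern languages is undecidable [4, 10], but this does not answer the question. Equality with any *fixed* finitely teachable language is decidable, since it suffices to check the teaching set. A reduction must therefore produce languages whose teaching sets exist but cannot be computed. It must also prove these sets correct against all competing patterns, of any length. Appendix A discusses earlier work further.

**Our Contributions.** We prove the following for the binary alphabet.

- **Undecidability:** The halting problem reduces to finite distinguishability. This settles the first of the two cases left open in [2], and with it the version in which the alphabet is part of the input.
- **Length of teaching examples:** No computable function of the pattern length bounds the length of the examples that a teacher needs.
- **A method for constructing teaching sets:** We use negative examples to locate the variables that occur only once in an arbitrary consistent pattern. One positive example then forces infinitely many others.

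We do not settle the case of three letters.

## 2 Problem Setting and Notation

### 2.1 Patterns

Let $\Sigma=\{0,1\}$ and let $X$ be an infinite set of variables. A *pattern* is a nonempty word over $\Sigma\cup X$. A *substitution* is a morphism $\sigma:(\Sigma\cup X)^*\to\Sigma^*$ that fixes $0$ and $1$. It may *erase* a variable, that is, map it to the empty word. The word $\sigma(\alpha)$ is an *instance* of $\alpha$, and $L(\alpha)$ is the set of instances. Membership in $L(\alpha)$ is decidable by exhaustive search. We use the same terms over other alphabets.

A variable is *free* in a pattern if it occurs there exactly once. A *factor* is a contiguous subword, and a *run* is a maximal factor consisting of ones. A word is *$K$-power-free* if it has no factor $v^K$ with $v$ nonempty.

### 2.2 Teaching

Two patterns *agree* on a word if both generate it or neither does.

**Definition 1.** A *teaching set* for $\alpha$ is a set $T\subseteq\Sigma^*$ such that every pattern $\beta$ that agrees with $\alpha$ on $T$ satisfies $L(\beta)=L(\alpha)$. The pattern $\alpha$ is *finitely distinguishable* if it has a finite teaching set.

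### 2.3 Counter Machines

A two-counter machine $M$ has a finite state set $Q$, a start state and a halting state. Each non-halting state carries one instruction, acting on a counter $j\in\{1,2\}$. An *increment* adds one to the counter and moves to a specified state. A *branch* moves to one specified state if the counter is zero, and otherwise subtracts one and moves to another. It is undecidable whether $M$ halts when started with both counters zero [11]. By convention, a halted machine keeps its configuration.

## 3 An Overview of Results

**Theorem 1 (Finite teachability is undecidable).** From a two-counter machine $M$ one can compute a binary pattern that is finitely distinguishable if and only if $M$ halts.

**Theorem 2 (No bound on example length).** There is no computable function $g$ such that every finitely distinguishable binary pattern $\alpha$ has a teaching set whose words have length at most $g(|\alpha|)$.

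The reduction passes through the following object.

**Definition 2.** A *detector* is a pair $(D,K)$, with $K\ge8$ and $D=0\gamma0\gamma'0$, such that

1. $\gamma,\gamma'\in X^+$ contain the same variables, and
2. $(0v)^{K-2}0\in L(D)$ for every $v\in\Sigma^*$.

It is *complete* if every infinite binary word without the factor $1^K$ has a factor in $L(D)$. It is *evadable* if some $K$-power-free infinite binary word has no factor in $L(D)$.

### 3.1 From detection to teaching

**Theorem 3.** From a detector one can compute a pattern $\alpha$ that is finitely distinguishable if the detector is complete, and is not finitely distinguishable if the detector is evadable.

In the complete case, $L(\alpha)$ consists of all but finitely many of the words with at least seven zeros. This does not by itself give a teaching set, because a competing pattern could generate the examples and still miss longer words. Section 4 rules this out.

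### 3.2 From halting to detection

**Theorem 4.** From a two-counter machine $M$ one can compute a detector that is complete if $M$ halts and evadable otherwise.

Every long factor of an evading word must carry the computation. Section 5 achieves this by storing successive configurations at successive length scales. Theorem 1 is immediate from Theorems 3 and 4.

## 4 Teaching a Pattern Built from a Detector

Fix a detector $(D,K)$ with $D=0\gamma0\gamma'0$. Put $J=K|D|$ and $H=J+K$, and call a run *long* if its length is at least $K$. Proofs for this section are in Appendix B.

**The target pattern.** Index vectors in $\mathbb N^8$ by $0,\dots,7$, and let
$$\mathcal V=\{\mathbf n: H\le\max_i n_i<2H\}\ \cup\ \{(0,a,b,0,K,0,K,0):0\le a,b<H\}.$$
Take new variables $x_{\mathbf n}$ and $y_i$, and put $\eta_i=\prod_{\mathbf n\in\mathcal V}x_{\mathbf n}^{\,n_i}$ in any fixed order. Define
$$\alpha=y_0\eta_0\;0\;\gamma\eta_1\;0\;\gamma'\eta_2\;0\;\eta_3y_3\;0\;\eta_4y_4\;0\;\eta_5y_5\;0\;\eta_6y_6\;0\;\eta_7y_7 .$$
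When the constants of a pattern are seven zeros, they divide it into *gaps* $0,\dots,7$. We call all gaps other than $1$ and $2$ *open*.

**Words with long runs.** The variables $x_{\mathbf n}$ handle words with one very long run or several long ones. Short examples force every competitor to handle them too.

**Lemma 1.** Suppose $\beta$ agrees with $\alpha$ on all words of length at most $16H+7$.

(a) The constants of $\beta$ are seven zeros, and each open gap of $\beta$ contains a free variable.

(b) $L(\beta)$ contains every word with at least seven zeros that contains $1^H$ or has at least eight long runs.

**Words with few long runs.** Call $f\in L(D)$ *critical* if it has no factor $1^K$ and none of its proper factors is in $L(D)$. The word $f0^4$ is a positive example. Inserting one run anywhere inside $f$ makes it negative.

**Lemma 2.** If $f$ is critical and $f=f_1f_2$ with $f_1,f_2$ nonempty, then $f_11^Jf_20^4\notin L(\alpha)$.

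A competitor that generates $f0^4$ therefore cannot place a free variable inside $f$. This determines where its free variables lie.

**Lemma 3.** Let $f$ be critical, and suppose $\beta$ agrees with $\alpha$ on all words of length at most $\max(16H+7,\,|f|+J+4)$. Then $L(\beta)$ contains every word that has an occurrence of $f$ with at least four zeros somewhere after it.

**A necessary condition.** The other direction uses a variable that occurs too often to show up in the examples, an argument also used in [2, 6].

**Lemma 4.** If $\alpha$ has a teaching set whose words have length at most $N$, then $L(\alpha)$ contains every $K$-power-free word of length $K(N+7)$.

## 5 Constructing a Detector from a Counter Machine

We first work over a large alphabet and then pass to binary. Proofs for this section are in Appendix C. For an integer $B\ge8$, put
$$A=\{1,\dots,B-1\}\times Q\times\{0,1\},\qquad r=4\lceil\log_2|A|\rceil,\qquad \ell=\tfrac52r+8,\qquad K=6\ell+4 .$$
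Since $\ell=O(\log(B|Q|))$, we can compute a value of $B$ with $B>100K^2\ell$, and we fix it. The components of a letter of $A$ are its *digit*, *state* and *flag*.

**A word that stores the computation.** For $n\ge0$, let $(q_n,c_1(n),c_2(n))$ be the configuration of $M$ after $\max(n-3,0)$ steps. Thus $c_j(n)\le\max(n-3,0)$. For $i\ge1$, let $b(i)$ be the lowest nonzero base-$B$ digit of $i$, and let $\nu(i)$ be its place, counted from $0$. Call $i$ *flagged* if
$$i\equiv(3+j)B^n+B^{c_j(n)}\pmod{B^{n+1}}\quad\text{for some }n\ge1,\ j\in\{1,2\}.$$
Define an infinite word $\Omega$ over $A$ by
$$\Omega(i)=\big(b(i),\ q_{\nu(i)},\ \mathbf 1[i\text{ is flagged}]\big).$$
For $e\ge1$, *row $e$ at level $m$* consists of the positions $eB^m+x$ with $0\le x<B^m$. We call $x$ the *column*. Write
$$U_m=\Omega(1)\cdots\Omega(B^m-1),\qquad G_m=\Omega(B^m+1)\cdots\Omega(B^{m+1}-1).$$

**Lemma 5.**

(a) For $e\ge1$ and $0<x<B^m$, we have $\Omega(eB^m+x)=\Omega(x)$, except when $b(e)=3+j$ and $x=B^{c_j(m+\nu(e))}$ for some $j\in\{1,2\}$. In that case the flag changes from $0$ to $1$.

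(b) If equal factors of $\Omega$ of length at least $3B^m$ start at $i$ and $i'$, then $i\equiv i'\pmod{B^{m+1}}$.

(c) For $s\ge1$, every factor of $\Omega$ of length $2B^2s$ has at least $(B-1)s/3$ distinct factors of length $s$.

By (a), $G_m$ is $U_m$ followed by rows $2,\dots,B-1$ at level $m$, and rows $4$ and $5$ record the counters. Applying (a) at level $m+1$ gives
$$G_m\text{ starts at position }i+B^m+1\text{ for every multiple }i\ge0\text{ of }B^{m+1}.\tag{1}$$

**Templates.** A *template* is a pattern $\rho$ over $A\cup X$ of length at most $B^5$ that begins with $B^3-1$ letters, ends with a letter, and has no two adjacent variables. A *row over $\rho$* is obtained by changing some letters of $\rho$ into other letters and adding one letter in front. The added letter is the *head*, and the changed positions are the *defects*.

If position $\xi$ of $\rho$ holds a letter, let $\lambda(\xi)$ be the length of the prefix ending at $\xi$. We view it as an affine form in the unknown lengths of the variables.

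Let $\xi_1,\xi_2,\xi'_1,\xi'_2$ be letter positions, and suppose the instruction of state $q$ acts on counter $j$. We call $(q,\xi_1,\xi_2)\to(q',\xi_1',\xi_2')$ a *formal step* if $\xi'_{3-j}=\xi_{3-j}$ and one of the following holds. Each equation is an identity of affine forms.

- The instruction is an increment leading to $q'$, and $\lambda(\xi'_j)=B\lambda(\xi_j)$.
- It is a branch whose zero case leads to $q'$, and $\lambda(\xi_j)=\lambda(\xi'_j)=1$.
- It is a branch whose nonzero case leads to $q'$, and $\lambda(\xi_j)=B\lambda(\xi'_j)$.

The *successor* of a formal step is the pattern $S=S_B\cdots S_{B^2-1}$. For $1\le d<B$ and $0\le d'<B$, the piece $S_{dB+d'}$ is the following row over $\rho$.

- If $d'\ge1$, its head is $(d',q,0)$. When $d'=3+j$ with $j\in\{1,2\}$, the flag at $\xi_j$ is set to $1$.
- If $d'=0$, its head is $(d,q',0)$. When $d=3+j$ with $j\in\{1,2\}$, the flag at $\xi'_j$ is set to $1$.

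No other letters are changed.

**Definition 3.** A *test* is a pair $(\rho,\theta)$, where $\rho$ is a template and $\theta=\rho_2\rho_3\cdots\rho_k$ is a product of rows over $\rho$, with $B\le k<2B^2$. The last row may be cut off after a letter. We require that $\rho_2$ and $\rho_3$ have no defects, that the head of $\rho_d$ has digit $d$ for $2\le d<B$, and that one of the following holds.

- **(T1)** Some row has at least two defects.
- **(T2)** The head of $\rho_2$ has the halting state.
- **(T3)** We have $k=2B^2-1$ and no row is cut off. There is a formal step in which $q$ is the state of the head of $\rho_2$ and $\xi_j$ is a defect of $\rho_{3+j}$ for $j=1,2$. Its successor differs, somewhere after the first letter, from $\rho_{sB+B}\cdots\rho_{sB+B^2-1}$ for every $0\le s<B$.

Up to renaming variables there are finitely many tests, and they can be listed from $M$.

**Lemma 6.** If $M$ does not halt, then for no test $(\rho,\theta)$ does $\Omega$ contain an instance of $\theta$.

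**Lemma 7.** If $M$ halts, then every infinite word over $A$ that contains $G_3$ contains an instance of $\rho\theta$ for some test $(\rho,\theta)$.

**Passing to two letters.** Give each $a\in A$ a distinct name $a_1\cdots a_{r/4}\in\{0,1\}^{r/4}$. Define its *code word*, of length $\ell$, by
$$h(a)=\underbrace{0\,1^r\,0\,1^r\,0010}_{\text{marker}}\ \underbrace{1a_1\,1a_2\cdots1a_{r/4}}_{\text{payload}}\ 10 .$$
A product of code words has no factor $000$ or $1^K$. It contains $1^r01^r$ only inside markers, so the marker occurs only at the starts of code words. Put $\omega=h(\Omega)$.

A detector has only three constants, so the other letters of a test must become variables. The next lemma shows that these variables can only be erased or take their intended values.

**Lemma 8.**

(a) The word $\omega$ is $3\ell$-power-free.

(b) Let $g\in\Sigma^*$ have length at least $4B^2\ell K$ and no factor $000$ or $1^K$. If $\varphi:\Sigma^*\to\Sigma^*$ is a morphism and $\varphi(g)$ is a factor of $\omega$, then $\varphi$ erases both letters or fixes both letters.

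Appendix C.4 assembles the tests into a detector and proves Theorem 4.

## 6 Conclusion

Over two letters, no algorithm decides whether an erasing pattern has finite teaching dimension. When the dimension is finite, the examples may have to be uncomputably long. Together with [2], this leaves only the ternary alphabet. Our argument does not extend to it directly, since Lemma 1 relies on the stretch between consecutive zeros being a power of one letter. We also leave open whether the *number* of examples, when finite, has a computable bound.

## A Related Work

The closest work is that of Bayeh, Gao and Zilles [2]. Two elementary steps of our proof are familiar from that line of work: forcing a free variable by inserting one letter into the shortest word (Lemma 1(a)), and defeating a finite sample with a very frequent variable (Lemma 4). Gao [6] studies teaching when the number of occurrences of each variable is bounded. Reidenbach [12] shows that binary erasing pattern languages are not learnable in the limit from positive data. Over small alphabets, patterns with repeated variables can generate regular languages [9, 13], as ours do when $M$ halts.

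Listing the possible errors in a computation as erasable parts of one pattern goes back to Jiang, Salomaa, Salomaa and Yu [10], and to Freydenberger and Reidenbach [4] for fixed alphabets. Their proofs use a second pattern to fix the format of the input. Our detector must handle arbitrary words. Repeating a computation at all scales, so that no long region escapes it, is the idea behind the results of Berger [3] and Hooper [7]. The word $\Omega$ is a Toeplitz sequence [8]. Apart from König's lemma, the only result that our proofs assume is the undecidability of halting.

## B Proofs of the Teaching Results

### B.1 Proof of Lemma 1

For $\mathbf n\in\mathbb N^8$, write $\langle\mathbf n\rangle=1^{n_0}01^{n_1}0\cdots01^{n_7}$. Let $\mathbf e_i$ denote the unit vectors.

(a) Since $0^7\in L(\beta)$, the constants of $\beta$ spell $0^k$ for some $k\le7$. Then $0^k$ is in $L(\beta)$, hence in $L(\alpha)$, so $k=7$. For open $i$, the word $\langle\mathbf e_i\rangle$ is in $L(\alpha)$, hence in $L(\beta)$. Its single $1$ must come from a free variable in gap $i$.

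(b) Let $\mathcal M=\{\mathbf n:\langle\mathbf n\rangle\in L(\beta)\}$. It contains $\mathcal V$, and it contains $\mathbf e_i$ for open $i$. A substitution producing $\langle\mathbf n\rangle$ maps all variables of $\beta$ into $1^*$. Concatenating the images under two such substitutions shows that $\mathcal M$ is closed under addition.

Every $\mathbf n$ with $\max_in_i\ge H$ lies in $\mathcal M$. Indeed, we can subtract $H\mathbf e_i\in\mathcal V$ whenever $n_i\ge2H$, until the remainder is in $\mathcal V$. Moreover, if $\mathbf n\in\mathcal M$, then by (a) we may insert arbitrary words into the open gaps with $n_i=0$ and stay in $L(\beta)$.

Suppose $w$ has at least seven zeros and a run of length at least $H$. Choose seven successive zeros of $w$ so that this run lies between two of them, or is the prefix of $w$ just before them, or is the suffix just after them. These zeros and this run span a factor $\langle\mathbf n\rangle$ with $\max_i n_i\ge H$. The rest of $w$ can be inserted into empty end gaps, so $w\in L(\beta)$.

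Suppose instead that $w$ avoids $1^H$ and has at least eight long runs. Choose its first three zeros, and the zeros on both sides of its fifth and seventh long runs. These are seven distinct zeros, in that order. Thus $w$ arises by insertions into gaps $0,3,5,7$ of $\langle(0,a,b,0,k,0,k',0)\rangle$, where $a,b<H$ and $k,k'\ge K$. This vector is in $\mathcal M$. ∎

### B.2 Proof of Lemma 2

Let $w=f_11^Jf_20^4$. It has exactly one long run $\Lambda$, and $J\le|\Lambda|<H$. Words of $L(D)$ begin and end with $0$, and neither $f_1$ nor $f_2$ has a factor in $L(D)$. Hence
$$\text{every factor of }f_11^Jf_2\text{ that belongs to }L(D)\text{ contains }\Lambda.\tag{2}$$

We claim that every nonempty factor $v^K$ of $w$ lies inside $\Lambda$.

- If $v\in1^+$, this is clear.
- Since $000\in L(D)$, either $f=000$ or $f$ avoids $000$. So $w$ avoids $0^8$, which excludes $v\in0^+$.
- If $v$ contains both letters, it has a cyclic shift $0u$ that ends in $1$. Then $(0u)^{K-1}$ is a factor of $f_11^Jf_2$, and its prefix $(0u)^{K-2}0$ is in $L(D)$. Each run of this prefix is repeated, so none is $\Lambda$. This contradicts (2).

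Now suppose $\sigma(\alpha)=w$. Each $x_{\mathbf n}$ occurs in $\alpha$ either in an $H$-th power, or in two $K$-th powers separated by a constant $0$. By the claim, $\sigma$ erases it. So $\sigma(D)$ is a factor of $w$ with at least four zeros after it, and it lies in $f_11^Jf_2$.

Each variable of $D$ occurs on both sides of the middle $0$ of $D$. Its image therefore cannot contain $1^K$. Consequently every run of $\sigma(D)$ is shorter than $K|D|=J$, contradicting (2). ∎

### B.3 Proof of Lemma 3

By Lemma 1(a), each open gap $i$ of $\beta$ has a free variable $z_i$. Since $f0^4\in L(\alpha)$, there is a substitution $\tau$ with $\tau(\beta)=f0^4$. Number the boundaries of the letters of this word $0,\dots,|f|+4$. The image of $z_i$ spans a closed interval $I_i$ of boundaries, which is a single point if the image is empty.

Suppose $I_i$ contained a boundary strictly between $0$ and $|f|$. Inserting $1^J$ there would give a word $f_11^Jf_20^4\in L(\beta)$. By agreement this word would be in $L(\alpha)$, contrary to Lemma 2. As $|f|\ge3$, each $I_i$ is therefore $\{0\}$ or a subset of $[\,|f|,|f|+4\,]$.

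Seven constants follow $z_0$, so $I_0=\{0\}$. Three constants precede $z_3$ and four follow it, so $I_3=\{|f|\}$. The last four letters are then the last four constants of $\beta$, and $I_{3+k}=\{|f|+k\}$ for $k=1,\dots,4$. Changing the images of these six free variables gives
$$\Sigma^*f\,\Sigma^*0\,\Sigma^*0\,\Sigma^*0\,\Sigma^*0\,\Sigma^*\subseteq L(\beta).\qquad∎$$

### B.4 Proof of Lemma 4

Let $w$ be $K$-power-free of length $K(N+7)$. Any $K$ consecutive letters of $w$ include both $0$ and $1$. So $w$ has at least seven zeros, and at least $N$ ones after the seventh. Let its first three zeros span $01^a01^b0$.

Form $\beta$ from $\alpha$ using new variables: insert $x^a$ into gap $1$, insert $x^b$ into gap $2$, and append $xz_1xz_2\cdots xz_N$. Setting $x=1$ shows that $w\in L(\beta)$.

The instances of $\beta$ that erase $x$ are exactly the words of $L(\alpha)$, because $y_7$ can absorb the $z_i$. All other instances are longer than $N$. So $\beta$ agrees with $\alpha$ on the teaching set, and $w\in L(\beta)=L(\alpha)$. ∎

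### B.5 Proofs of Theorems 3 and 2

*Proof of Theorem 3.* Suppose an infinite word evades the detector. An instance of $\alpha$ inside it must erase every $x_{\mathbf n}$, by power-freeness, and then contains an instance of $D$. So no prefix of this word is in $L(\alpha)$. By Lemma 4, $\alpha$ has no finite teaching set.

Suppose the detector is complete. By König's lemma, there is an $R$ such that every word of length $R$ avoiding $1^K$ has a factor in $L(D)$. Such a word then has a critical factor. Put $N=8(R+4K)+16H+7$, and let $\beta$ agree with $\alpha$ on all words of length at most $N$. We show that a word $w$ with $|w|>N$ is in $L(\beta)$ exactly when it has at least seven zeros. This applies to $\alpha$ itself, so the words of length at most $N$ form a teaching set.

Necessity is Lemma 1(a). For sufficiency, Lemma 1(b) lets us assume that $w$ avoids $1^H$ and has at most seven long runs. Removing these runs leaves at most eight pieces, and one of them has length at least $R+4K$. Its first $R$ letters contain a critical factor, and its next $4K$ letters contain four zeros. Lemma 3 gives $w\in L(\beta)$. ∎

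*Proof of Theorem 2.* Suppose $g$ exists. Given $M$, compute $(D,K)$ by Theorem 4, then $\alpha$ and $N=g(|\alpha|)$. If $M$ halts, Lemma 4 shows that every $K$-power-free word of length $K(N+7)$ is in $L(\alpha)$. Otherwise the prefix of that length of an evading word is not. A finite check would therefore decide halting. ∎

## C Proofs of the Detector Results

### C.1 Proof of Lemma 5

(a) The digit and state of a position depend only on its lowest nonzero digit and the place of that digit. A position is flagged exactly when, for some $j$ and $n$, its second-lowest nonzero digit is $3+j$ at place $n$ and its lowest is $1$ at place $c_j(n)$.

If $x$ has at least two nonzero digits, then $x$ and $eB^m+x$ agree in all this information. If $x$ has only one, then $x$ is unflagged, and the second-lowest nonzero digit of $eB^m+x$ is $b(e)$ at place $m+\nu(e)$.

(b) By induction on $m$, we may assume $i\equiv i'\pmod{B^m}$. The two factors then cover three consecutive multiples of $B^m$ at the same offsets. In each factor, at most one of the three is divisible by $B^{m+1}$. So at some offset both letters display the digit in place $m$ of their position. These digits are equal, which gives the claim.

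(c) For $s\le2$, take factors starting with each of the $B-1$ digits. Otherwise choose $m$ with $3B^m\le s<3B^{m+1}$, and consider the first $B^{m+2}$ starting positions. By (b), different residues modulo $B^{m+1}$ give different factors.

For at least $\min(s,B^{m+1})\ge s/3$ residues, the factor covers a multiple of $B^{m+1}$. The $B$ factors with such a residue cover $B$ consecutive multiples of $B^{m+1}$ at a common offset. They therefore display $B-1$ different digits there. ∎

We record a consequence of (a), to be used twice.

**Observation.** Let $m\ge3$ and $\sigma(\rho)=U_m$. Consider a formal step with $(q,q')=(q_m,q_{m+1})$ in which $\lambda(\xi_j)$ and $\lambda(\xi'_j)$ evaluate under $\sigma$ to $B^{c_j(m)}$ and $B^{c_j(m+1)}$, for $j=1,2$. Then its successor satisfies $\sigma(S)=\Omega(B^{m+1})\,G_{m+1}$.

Indeed, $\sigma(S_e)$ is row $e$ at level $m$. For the nonzero columns this is (a). The heads of rows $B,\dots,B^2-1$ are unflagged because $c_j(m+1)<m$.

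### C.2 Proof of Lemma 6

Suppose $\sigma(\theta)$ occurs in $\Omega$. Put $p=|\sigma(\rho)|+1\ge B^3$, and let the head of $\rho_d$ fall at position $i+dp$.

**The rows are aligned with a level.** Choose $m\ge3$ with $B^m\le p<B^{m+1}$. The rows $\rho_2$ and $\rho_3$ give equal factors of length $p-1\ge3B^{m-1}$ at distance $p$. By Lemma 5(b), $p=tB^m$ for an integer $t$. If $t\ge4$, the same lemma gives $B^{m+1}\mid p$, which is impossible. So $t\le3$.

The heads of $\rho_2$ and $\rho_3$ have different digits, and their positions are congruent modulo $B^m$. This forces $i=i_0B^m$ for an integer $i_0$. Hence $b(i_0+dt)=d$ for $d=2,3,4$. At most one of these three arguments is divisible by $B$, so $i_0+dt\equiv d\pmod B$ for two of these values of $d$. Since $t\le3$ and $B\ge8$, we obtain $t=1$ and $B\mid i_0$.

Thus $p=B^m$, and $i$ is a nonnegative multiple of $B^{m+1}$. Each $\rho_d$ falls on row $i_0+d$ at level $m$. By Lemma 5(a) applied to $\rho_2$, we have $\sigma(\rho)=U_m$.

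**No test applies.** Condition (T1) is impossible, because a row has at most one exceptional column in Lemma 5(a). Condition (T2) is impossible, because $q_m$ is not the halting state.

In case (T3), we have $q=q_m$. Since $\xi_j$ is a defect of $\rho_{3+j}$, the form $\lambda(\xi_j)$ evaluates to $B^{c_j(m)}$. The definition of a formal step then gives $q'=q_{m+1}$, and $\lambda(\xi'_j)$ evaluates to $B^{c_j(m+1)}$.

Choose $0\le s<B$ with $B^{m+2}\mid i+sB^{m+1}$. By (1) and the Observation, $\sigma$ maps both $S$ and $\rho_{sB+B}\cdots\rho_{sB+B^2-1}$ to one letter followed by $G_{m+1}$. These patterns have the same variables in the same positions. They are therefore equal after the first letter, contrary to (T3). ∎

### C.3 Proof of Lemma 7

**Templates of bounded length exist.** Let $m\ge3$ and $0\le c\le m-2$, and let $Z\subseteq\{1,\dots,B^m-1\}$ have at most $2B^2+2$ elements. We claim that there are a template $\rho$ and a substitution $\sigma$ with $\sigma(\rho)=U_m$ such that:

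- every position in $Z\cup\{B^c,B^{c+1}\}$ comes from a letter of $\rho$, and
- the form $\lambda$ at $B^{c+1}$ is identically $B$ times the form $\lambda$ at $B^c$.

First add to $Z$ the positions $1,\dots,B^3-1$, together with $B^m-1$, $B^c$, $B^{c+1}$, $B^{c_1(c)}$ and $B^{c_2(c)}$. Then add every position below $B^{c+1}$ that is congruent modulo $B^c$ to one already chosen. Keep the letters of $U_m$ at the chosen positions, and replace each maximal remaining stretch by a variable. Stretches below $B^{c+1}$ that are translates by a multiple of $B^c$ share a variable, and all other variables are distinct.

Stretches sharing a variable carry the same word, by Lemma 5(a) at level $c$. The $B$ intervals $(dB^c,(d+1)B^c]$ with $0\le d<B$ contribute the same affine form, which gives the identity. Finally, $|\rho|\le2(B+1)(B^3+2B^2+6)\le B^5$. This proves the claim.

**Induction on levels.** Suppose $w$ contains $G_3$ and no instance of any $\rho\theta$. We show that if $w$ contains $G_m$ with $m\ge3$, then $q_m$ is not halting and $w$ contains $G_{m+1}$. It follows that $M$ does not halt.

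Fix an occurrence of $G_m$. Cut the part of $w$ after its prefix $U_m$ into rows of length $B^m$, numbered $2,3,\dots$. A *mismatch* of a row is a column $x>0$ whose letter differs from $\Omega(x)$. Among rows $2,\dots,B-1$, the only mismatches are in column $B^{c_j(m)}$ of row $3+j$, for $j=1,2$.

Suppose some row numbered below $2B^2$ has two mismatches. Take the first such row and cut it off after its second mismatch. Apply the claim with $c=0$ and with $Z$ the set of mismatch columns seen so far. This exhibits an instance of $\rho\theta$ for a test of type (T1), a contradiction.

So each of the rows $2,\dots,2B^2-1$ has at most one mismatch. Let $Z$ consist of their mismatch columns and the two columns $B^{c_j(m+1)}$. If a counter changes between levels $m$ and $m+1$, let $c$ be the smaller of its two values, and otherwise let $c=0$. The claim expresses these rows as $\sigma(\rho_2),\dots,\sigma(\rho_{2B^2-1})$ for rows over one template, preceded in $w$ by $\sigma(\rho)$.

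They cannot satisfy (T2), so $q_m$ is not halting. The states $q_m,q_{m+1}$ and the letter positions in columns $B^{c_j(m)}$ and $B^{c_j(m+1)}$ form a formal step. Since (T3) must fail, some group $\rho_{sB+B}\cdots\rho_{sB+B^2-1}$ equals its successor after the first letter. By the Observation, $w$ contains $G_{m+1}$. ∎

### C.4 The binary encoding and the proof of Theorem 4

*Proof of Lemma 8.* (a) Suppose $v^{3\ell}$ is a nonempty factor of $\omega$. Its prefix $v^{3\ell-1}$ has length at least $2\ell$, so it contains a marker. This marker recurs $|v|$ positions later, so $|v|=p\ell$ for an integer $p$. Hence $\Omega$ has a factor of length $4p$ with period $p$. If $B^m\le p<B^{m+1}$, Lemma 5(b) gives $B^{m+1}\mid p$, a contradiction.

(b) Each letter occurs in $g$ at least $4B^2\ell$ times. If exactly one letter is erased, then $\varphi(g)$ contradicts (a). So suppose neither is erased. Call the two images $v$ and $v'$, with $n=|v|\ge|v'|$. Then $|\varphi(g)|\ge4B^2\ell n$.

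*Case $n\ge r/2$.* We count the distinct factors of length $n$ in $\varphi(g)$. Each meets at most two of the copies of $v$, and fewer than $K$ copies of $v'$ are ever consecutive. Each is therefore a factor of $(v')^Kv\,(v')^kv\,(v')^K$ for some $0\le k<K$. So there are at most $K(3K+2)n\le5K^2n$ of them.

On the other hand, there are at least $(B-1)n/(6\ell)$. Indeed, put $s=\max(1,\lfloor n/\ell\rfloor)$. The word $\varphi(g)$ contains $2B^2s$ consecutive code words followed by $n$ more letters, and we apply Lemma 5(c) to these code words. If $n\ge\ell$, we obtain $(B-1)s/3$ distinct factors starting at code words, and $s\ge n/(2\ell)$. If $n<\ell$, we obtain at least $(B-1)/3$ distinct factors starting at payloads. The two bounds contradict $B>100K^2\ell$.

*Case $n<r/2$.* The word $\varphi(g)$ contains a marker. The factor $1^r$ contains a whole image, so one image is $1^t$ with $t\ge1$. The other image, $u$, supplies all the zeros. It covers the middle letter of $1^r01^r$, so it contains exactly one zero. The factor $00$ then forces $u=0$, and the factor $010$ forces $t=1$. Finally, $\varphi$ cannot exchange the two letters, since $g$ avoids $0^r$. ∎

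*Proof of Theorem 4.* Put $\ell_1=(2B^4+2)\ell$. Call a binary word of length $\ell_1$ *legal* if it contains $h(G_3)$ and is a factor of a product of code words. This property is decidable. By (1), all factors of $\omega$ of length $\ell_1$ are legal.

**The detector.** We list finitely many binary patterns of the form $0\pi0\pi'0$. In each, $\pi$ and $\pi'$ contain the same symbols, counting both letters and variables.

1. The pattern with $\pi=\pi'=(z0)^{3\ell}z$, where $z$ is a variable. It equals $(0z)^{K-2}0$.
2. Every constant word $0\pi0\pi'0$ of length at most $\ell_1+4K$ that avoids $000$ and $1^K$, such that $\pi$ contains both letters and $\pi'$ has an illegal factor of length $\ell_1$.
3. For each test $(\rho,\theta)$, the pattern $h(\rho)h(\theta)0$, where $h$ leaves variables unchanged. Here $h(\rho)=0\pi0$ and $\pi'=h(\theta)$.

Rename variables so that different listed patterns share none. In each pair $\pi,\pi'$, replace the letters $0$ and $1$ by two new variables private to that pair. Let $\gamma$ be the product of the resulting first components, let $\gamma'$ be the product of the second components, and put $D=0\gamma0\gamma'0$.

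Erasing all pairs but one shows that $L(D)$ contains every instance of every listed pattern. By item 1, $(D,K)$ is a detector.

**Suppose $M$ does not halt.** Let $\varphi:(\Sigma\cup X)^*\to\Sigma^*$ be any morphism, not necessarily fixing letters, such that $\varphi(\pi')$ is a factor of $\omega$. We show that $\varphi$ erases every symbol of $\pi'$.

For item 1, this is Lemma 8(a). For item 2, apply Lemma 8(b) to the illegal factor. That factor does not occur in $\omega$, so $\varphi$ erases both letters.

For item 3, $\theta$ begins with $B^3$ letters and $B^3\ell\ge4B^2\ell K$. So Lemma 8(b) applies again.

- If $\varphi$ erases both letters, then $\varphi(\pi')$ begins with $\varphi(h(\rho))^{B-2}$. Since $B-2\ge3\ell$, Lemma 8(a) shows that $\varphi$ erases all the variables too.
- If $\varphi$ fixes both letters, each letter of $\theta$ contributes a marker and so falls on a code word of $\omega$. Each variable of $\theta$ lies between two letters, so its image is a product of code words. Then $\Omega$ contains an instance of $\theta$, contrary to Lemma 6.

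An instance of $D$ in $\omega$ must therefore erase every variable and equal $000$, which $\omega$ avoids. Since $\omega$ is $K$-power-free, the detector is evadable.

**Suppose $M$ halts.** Assume that an infinite binary word $u$ avoids $1^K$ and has no factor in $L(D)$. Then $u$ avoids $000$, so any $K$ consecutive letters of $u$ include both $0$ and $1$. An illegal factor starting after position $3K$ would extend to a word listed in item 2. So all factors of length $\ell_1$ starting after that position are legal.

Choose an occurrence of $h(G_3)$ in this part of $u$. A legal word that begins with a marker begins with a code word followed by another marker. Hence the suffix of $u$ from this occurrence is $h(w)$ for an infinite word $w$ that begins with $G_3$.

By Lemma 7, $w$ contains an instance of some $\rho\theta$. Its encoding, followed by the initial $0$ of the next code word, is an instance of a pattern in item 3. This contradiction shows that the detector is complete. ∎
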